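\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LB}{\Delta_{\mathsf{LB}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Analyzing the Age of Information Lower Bound under General Interference by Random Thinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a large network can attain the throughput lower bound on Age of Information (AoI), namely half the reciprocal of each agent's delivery rate. Time is slotted, statuses are generate-at-will, channels are i.i.d. across slots, and a central scheduler receives feedback. Interference is arbitrary. In this generality the bound was known to be within a factor of two of the optimum. We prove that in every such network, the optimal weighted sum of AoI is at most $(1+\mathcal{O}(Q^{-1/24}))Q^2$ times the expected lower bound of a subnetwork that keeps each agent with probability $1/Q$. This leads to a necessary and sufficient condition. Under independent erasures with probabilities bounded away from $0$ and $1$, the bound is asymptotically tight if and only if deleting a random half of the agents asymptotically divides it by four. Both properties are understood uniformly over weights in $[0,1]$, with errors measured relative to the unweighted bound at the max--min rate. Sufficiency needs no assumption on the erasures, and covers all rate regions defined by $o(N)$ inequalities for $N$ agents. We also show that the optimum and the bound have ratio tending to one in any network of i.i.d. agents with bounded total rate and finite mean single-agent delivery time. The scheduler is explicit, but we do not claim that it is computationally efficient.
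\end{abstract}

\section{Introduction}
Age of Information (AoI) \cite{kaul12} measures how old the newest status held by a receiver is. An agent that delivers statuses at rate $\lambda_i$ has average AoI at least $1/(2\lambda_i)$, and comes close to this value only if its deliveries are almost periodic. If $\cC$ is the region of feasible delivery rates, the weighted sum of AoI is therefore at least
\begin{equation}\label{lb}
\LB(w)=\min_{\lambda\in\cC}\sum_{i=1}^N\frac{w_i}{2\lambda_i}.
\end{equation}
Whenever \eqref{lb} is tight, the value of an $N$-dimensional stochastic control problem is given by a static convex program.

Kadota et al. \cite{kadota18} derived this bound for one transmission per slot. Talak et al. \cite{talak18} extended it to general interference and showed that a stationary randomized policy is within a factor of two. An age-based policy with a factor of four was given in \cite{talak18b}, where simulations came closer to the bound as interference increased. Bounds of this type remain the benchmark in recent models \cite{raja26}. Asymptotic optimality has been studied for particular constraints, such as scheduling a fixed fraction of the users \cite{maatouk20,kriouile21} or assigning heterogeneous channels \cite{zou21}. Our starting point is the work of Jiang \cite{jiang20}, who asked whether \eqref{lb} is asymptotically tight. Using fluid limits, that work gave a positive answer for one transmission per slot and finitely many classes of agents. Its policy serves a random agent among those whose AoI exceeds a threshold, and its conclusion anticipates that the approach applies much more widely.

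Three problems arise once interference is allowed. \textbf{P1}: Exactly which networks have an asymptotically tight bound? \textbf{P2}: Can a threshold scheme be analyzed when no two agents are interchangeable and many transmit together? \textbf{P3}: Is tightness typical, or is it special to a few interference models?

We approach these problems by comparing a network with its random subnetworks. Our contributions are as follows.
\begin{itemize}
\item For every slotted network with channels i.i.d. across slots, we bound the optimal AoI from \emph{above} by the \emph{lower} bound of a random subnetwork (Theorem~\ref{thm_thin}). The error depends only on the thinning factor. It does not depend on $N$, on the rates, or on the number of simultaneous transmissions.
\item We show that a halving test is sufficient for tightness uniformly over the weights. Under independent erasures with probabilities bounded away from $0$ and $1$, it is also necessary (Theorem~\ref{thm_iff}). The necessity statement applies to all policies. Errors are normalized as in \eqref{defs}.
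\item We prove tightness, in the same normalization, for rate regions defined by $o(N)$ inequalities (Corollary~\ref{cor_d}). For networks of i.i.d. agents with finite mean single-agent delivery time, we prove that the expected gap per agent is $o(N)$, whatever the interference rule (Theorem~\ref{thm_rand}).
\end{itemize}

The proofs borrow several ideas. Thresholds followed by random selection come from \cite{jiang20}, although no result of that paper is used. Lemma~\ref{lem_rot} is a sequential form of partial balance \cite{kelly79}. Rounding a fractional schedule with vanishing loss is the theme of nibble theorems \cite{ps89}, which assume bounded set sizes and small codegrees. Our converse uses the multilinear extension \cite{ccpv11}. Constraints that channel noise places on the variability of service were studied for AoI in \cite{guo22}.

Section~\ref{sec_ex} gives an example and Section~\ref{sec_model} the model. Section~\ref{sec_thin} proves the thinning inequality. Sections~\ref{sec_iff} and~\ref{sec_app} apply it, and Section~\ref{sec_end} concludes.

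\section{Illustrating Example of Random Thinning}\label{sec_ex}
Let $A_Q$ contain each agent independently with probability $1/Q$. Products and squares of vectors are taken coordinatewise, so $w\one_{A_Q}$ gives weight zero to the deleted agents.

Suppose first that one agent transmits per slot, with success probability $p_i$. Then $\LB(w)=\frac12(\sum_i\sqrt{w_i/p_i})^2$, and
\begin{equation}\label{single}
4\,\E\LB(w\one_{A_2})=\LB(w)+\frac12\sum_i\frac{w_i}{p_i}.
\end{equation}
With comparable agents the last term is of lower order. Half as many agents each wait half as long, so the bound is divided by four.

Now let all success probabilities equal $p<1$, and allow two transmissions per slot. In the first of two networks, any two agents may transmit together. In the second, the agents form $N/2$ fixed pairs, and only partners may transmit together. Both have $\LB(\one)=N^2/(4p)$. In the second network, however, retrying a failed agent uses a slot that its freshly updated partner does not need.

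Thinning detects the difference. In the first network $\LB(\one_A)=|A|^2/(4p)$ for $|A|\ge2$, so halving again divides the bound by about four. In the second,
\[
\LB(w)=\frac1{2p}\Big(\sum_{\text{pairs }\{i,j\}}\sqrt{w_i+w_j}\Big)^2,
\qquad
\frac{4\,\E\LB(\one_{A_2})}{\LB(\one)}\to\frac{3+2\sqrt2}{4}>1 .
\]

This suggests a general principle. In a fluid limit the agents near their thresholds resemble a sparse random set, so such a set should be able to use the whole capacity. Two questions must be settled. \textbf{Q1}: Agents that are easy to combine leave the eligible set first. How can that set be kept random? \textbf{Q2}: A scheduler need not produce independent ages at all. Why should random subsets constrain it?

\section{Modeling AoI under General Interference}\label{sec_model}
\begin{defi}
A \emph{network} on $N$ agents is a compact set of actions, each a probability distribution on subsets of the agents. In slot $t$ the scheduler picks an action, using the past and its own randomness. The delivered set $D(t)$ is drawn from that action and revealed at the end of the slot. Every agent is delivered with positive probability by some action. The ages start at $h_i(1)=1$. They satisfy $h_i(t+1)=1$ if $i\in D(t)$, and $h_i(t+1)=h_i(t)+1$ otherwise.
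\end{defi}

Deliveries within a slot may be arbitrarily correlated. The definition includes conflict graphs, SINR reception and multiple channels. It also includes observed i.i.d. fading, where an action is a rule mapping the channel state to a transmission. The following special case is the model of \cite{talak18} with nondegenerate channels.

\begin{defi}
In a \emph{$p_0$-erasure network}, where $p_0>0$, the actions activate sets from a given family. An activated agent $i$ is delivered independently with probability $p_i\in[p_0,1-p_0]$.
\end{defi}

The rate region $\cC$ consists of all $\lambda\ge0$ such that some mixture of actions delivers each $i$ with probability at least $\lambda_i$. It is compact and convex. To \emph{play} $\lambda$ means to use a fixed such mixture. In \eqref{lb}, terms with $w_i=0$ are zero. The optimal cost is
\[
\Delta^*(w)=\inf_{\text{policies}}\ \limsup_{t\to\infty}\frac1t\sum_{t'=1}^t\sum_iw_i\,\E h_i(t').
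\]
Part (a) of the next lemma is the known factor of two \cite{kadota18,talak18}.

\begin{lemma}\label{lem_basic}
(a) $\LB(w)\le\Delta^*(w)\le2\LB(w)$. (b) The function $z\mapsto\LB(z^2)$ is convex on $\mathbb{R}^N$, and its square root is a seminorm.
\end{lemma}
\begin{IEEEproof}
Cut $\{1,\dots,t\}$ after each delivery of $i$ into $I_i$ nonempty intervals, of lengths $X_{ij}$. The ages of $i$ sum to at least $\frac12\sum_jX_{ij}^2\ge t^2/(2I_i)$, and $((\E I_i-1)/t)_i\in\cC$. Jensen's inequality gives the lower bound. Playing the minimizer of \eqref{lb} in every slot gives the upper bound.

For (b), the function $z_i^2/\lambda_i$ is jointly convex, and minimizing over a convex set preserves convexity. A nonnegative, even, convex function that is homogeneous of degree two is the square of a seminorm.
\end{IEEEproof}

\section{Thinning Inequality and Stationary Regime}\label{sec_thin}
In this section $C$ denotes an absolute constant that may change from line to line.

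\begin{theorem}\label{thm_thin}
Consider any network and any $Q\ge1$. For each set $A$ of agents let $\mu(A)\in\cC$, with $\mu_i(A)>0$ for $i\in A$, and put
\[
T_i=Q\,\E\left[\,1/\mu_i(A_Q)\mid i\in A_Q\right].
\]
There is a policy under which every agent $i$ has long-run average AoI at most $(1+CQ^{-1/24})\,T_i/2$. Consequently, for all $w\ge0$,
\begin{equation}\label{main}
\LB(w)\le\Delta^*(w)\le\big(1+CQ^{-1/24}\big)\,Q^2\,\E\LB(w\one_{A_Q}).
\end{equation}
\end{theorem}

To obtain \eqref{main}, delete the agents of weight zero and let $\mu(A)$ attain $\LB(w\one_A)$. Then $\sum_iw_iT_i/2=Q^2\E\LB(w\one_{A_Q})$. The rest of the section proves the first assertion.

\subsection{Keeping the Eligible Set Random}
Each agent carries a counter $\sigma_i\in\Z_K$. It is eligible when the counter reaches the threshold $K\equiv0$, and it must stay there until it is served. The first lemma answers Q1: whatever the pattern of service, the other counters can be advanced so that all counters remain exactly independent.

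\begin{lemma}\label{lem_rot}
Let $G$ be a finite set, and let $(\sigma,H)\in\Z_K^G\times\{0,1\}^G$ have a given joint law with $\sigma$ uniform. Put $c_i=\Pr(H_i=1\mid\sigma_i=0)$. From $(\sigma,H)$ and fresh coins one can compute $R\in\{0,1\}^G$ such that
\begin{enumerate}
\item $R_i=H_i$ whenever $\sigma_i=0$;
\item $\sigma+R$ is uniform on $\Z_K^G$;
\item $\Pr(R_i=1\mid\sigma_i)=c_i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Process $G$ in a fixed order. Let $\sigma'$ be the vector after the increments of the agents before $i$ have been added, and suppose inductively that it is uniform. Note that $\sigma'_i=\sigma_i$. Define
\[
\pi_i(x)=\Pr(H_i=1\mid\sigma_i=0,\ \sigma'_{-i}=x).
\]
If $\sigma_i=0$, set $R_i=H_i$. Otherwise let $R_i=1$ with probability $\pi_i(\sigma'_{-i})$, using a fresh coin. Given $\sigma'_{-i}=x$, the counter $\sigma_i$ is uniform, and $R_i$ is Bernoulli$(\pi_i(x))$ for every value of $\sigma_i$. So $\sigma_i+R_i$ is conditionally uniform, which completes the induction. Since $\sigma'_{-i}$ is independent of $\sigma_i$, we also have $\Pr(R_i=1\mid\sigma_i)=\E\pi_i(\sigma'_{-i})=c_i$.
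\end{IEEEproof}

The speed of a counter now depends on the other counters, and could be very uneven. The second lemma shows that applying Lemma~\ref{lem_rot} only inside a sparse random group makes the speed almost constant.

Let $\mathsf{T}_r$ be the noise operator on $\Z_K^V$ that keeps each coordinate with probability $r$ and resamples it uniformly otherwise. We use the General Hypercontractivity Theorem \cite[Ch.~10]{odonnell14}: for $q>2$ and $0\le r\le(q-1)^{-1/2}K^{-(1/2-1/q)}$,
\begin{equation}\label{hyper}
\|\mathsf{T}_rF\|_2\le\|F\|_{q/(q-1)} .
\end{equation}

\begin{lemma}\label{lem_steady}
Let $\sigma$ be uniform on $\Z_K^V$, let $q>2$ and $L=qK$, and let $G$ contain each element of $V$ independently with probability $1/L$. For every $G$, let $F_G$ be a $[0,1]$-valued function of $\sigma_G$ with mean $c>0$. Then $\bar F=\E_GF_G$ satisfies $\Var\bar F(\sigma)\le c^2(c^{-2/q}-1)$.
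\end{lemma}
\begin{IEEEproof}
Let $G'$ be an independent copy of $G$, and let $P_S$ denote conditional expectation given $\sigma_S$. Given $\sigma_{G\cap G'}$, the functions $F_G$ and $F_{G'}$ are independent. Using $xy\le(x^2+y^2)/2$ and symmetry,
\[
\|\bar F\|_2^2=\E_{G,G'}\langle P_{G\cap G'}F_G,\,P_{G\cap G'}F_{G'}\rangle\le\E_{G,G'}\|P_{G'}F_G\|_2^2 .
\]
Since $\E_{G'}P_{G'}=\mathsf{T}_{1/L}$, the right-hand side equals $\E_G\|\mathsf{T}_{1/\sqrt L}F_G\|_2^2$. By \eqref{hyper} and $0\le F_G\le1$, this is at most $c^{2-2/q}$.
\end{IEEEproof}

\subsection{The Scheduler}
Put $k=\lfloor Q^{1/24}\rfloor$. A \emph{backup slot} draws a fresh $A_Q$ and plays $\mu(A_Q)$. By Jensen's inequality it delivers $i$ with probability at least $1/T_i$. Using only backup slots gives AoI at most $T_i$, which proves the theorem for bounded $k$. We therefore assume that $k$ is large, and set
\[
\delta=k^{-2},\quad K=M=\delta^{-2},\quad q=\delta^{-4},\quad L=qK,\quad J=\frac{Q}{KL}\ge\delta^{-4},\quad u_i=\frac{KL}{T_i}.
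\]
Here $T_i\ge Q$, so $u_i\le1/J\le\delta$. Every $k$-th slot is a backup slot. The other slots are \emph{main slots}. They are numbered consecutively and ignore the outcomes of the backup slots.

\emph{Equalizing the service.} To \emph{serve} a set $B$ means to keep each of its members with probability $1/J$, and to play $\mu(A)$ for the kept set $A$. Let $r_i(B)$ be the resulting delivery probability of $i\in B$. We claim that if $B$ has the law of $A_{KL}$, then
\begin{equation}\label{short}
\E\big[(u_i-r_i(B))^+\mid i\in B\big]\le2\delta u_i .
\end{equation}
Indeed, $A$ then has the law of $A_Q$. Condition on $i\in A$, and put $v=Ju_i=Q/T_i$ and $\varphi=\min(\mu_i(A),v/\delta)$. Since $\E[1/\varphi]\le(1+\delta)/v$, we have $\E\varphi\ge(1-\delta)v$.

For $j\ne i$, the indicators of $j\in A$ and $j\in B$ have correlation at most $J^{-1/2}$, and these pairs are independent over $j$. Expanding $\varphi$ in products of standardized indicators therefore gives
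\[
\Var\big(\E[\varphi\mid B]\big)\le\Var(\varphi)/J\le\delta^2v^2 .
\]
As $Jr_i(B)\ge\E[\varphi\mid B]$, this proves \eqref{short}.

When $B$ is served, we declare \emph{hits} for its members. A delivered agent is hit with probability $\min(1,u_i/r_i(B))$. An undelivered agent is hit with probability $(u_i-r_i(B))^+/(1-r_i(B))$, and such a hit is called \emph{false}. Given the past and $B$, each $i\in B$ is then hit with probability exactly $u_i$, and falsely hit with probability $(u_i-r_i(B))^+$.

\emph{Separating the time scales.} Draw $s$ uniformly from $\{1,\dots,M\}$ once. Put $n_0=1$ and $n_{b+1}=2^{s+bM}$ for $b\ge0$. For each $b$, divide the main slots into consecutive \emph{$b$-blocks} of length $n_b$. These partitions are nested. Agent $i$ belongs to \emph{band} $b$ if $n_bu_i\le\delta<n_{b+1}u_i$. With $c_i=1-(1-u_i)^{n_b}$, this gives
\begin{equation}\label{ci}
(1-\delta)n_bu_i\le c_i\le n_bu_i,\qquad c_i\ge\delta2^{-M-1}\ge e^{-M},\qquad n_b\le\delta T_i .
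\end{equation}

\begin{algorithm}
\caption{Counter-Threshold Scheduler (one main slot)}\label{alg}
\For{each $b$ such that a $b$-block begins}{
If a $(b+1)$-block also begins, redraw the counters of band $b$ independently and uniformly\;
Draw $G_b$, containing each agent of band $b$ with probability $1/L$\;
Set $B_b=\{i\in G_b:\sigma_i=0\}$ for the whole block\;}
Serve $B=\bigcup_bB_b$ and declare hits\;
\For{each $b$ such that a $b$-block ends}{
For $i\in G_b$, let $H_i$ indicate that $i$ was hit during the block\;
Add the vector $R$ of Lemma~\ref{lem_rot} to the counters in $G_b$\;}
\end{algorithm}

To complete the definition of Algorithm~\ref{alg}, we specify the law to which Lemma~\ref{lem_rot} is applied, by induction on $b$. Fix $s$ and write $\mathcal{E}_b=(B_{b'})_{b'>b}$. This is constant during each $(b+1)$-block. All lower bands are redrawn at the start of a $b$-block. Hence, given the past and $G_b$, the law of $H$ depends only on $\mathcal{E}_b$ and $B_b$, through rules that have already been defined. For each $(\mathcal{E}_b,G_b)$ we use this conditional law together with uniform counters on $G_b$. Each member of $B_b$ is hit with conditional probability $u_i$ in every slot, so the constant $c_i$ of Lemma~\ref{lem_rot} is the one in \eqref{ci}.

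\subsection{Stationary Regime}
\begin{IEEEproof}[Proof of Theorem~\ref{thm_thin}]
Fix $s$. When the counters of band $b$ are redrawn, they are uniform and independent of $\mathcal{E}_b$. An update neither reads nor changes the counters of that band outside $G_b$. By Lemma~\ref{lem_rot}, the counters of the band are therefore uniform at the start of every $b$-block, conditionally on $\mathcal{E}_b$. It follows that $B$ has exactly the law of $A_{KL}$ in every main slot. By \eqref{short}, in each main slot
\begin{equation}\label{false}
\Pr(i\text{ is falsely hit})\le2\delta u_i/(KL)=2\delta/T_i .
\end{equation}

Fix an agent $i$ of band $b$, and write $T=T_i$ and $c=c_i$. Consider a window of $\ell\le2T$ main slots inside one $(b+1)$-block, and condition on $\mathcal{E}_b$.

Given the past at the start of a $b$-block, the counter of $i$ advances in that block with probability $\bar F(\sigma)/L$. Here $\bar F$ averages $\Pr(R_i=1\mid\mathcal{E}_b,G_b,\sigma_{G_b})$ over the groups that contain $i$. For each fixed $\sigma_i$, part 3 of Lemma~\ref{lem_rot} allows us to apply Lemma~\ref{lem_steady} to the other agents of the band. With \eqref{ci}, we find that $\bar F(\sigma)$ has mean $c$ and variance at most $c^2(e^{2M/q}-1)\le4\delta^2c^2$.

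Let $\Lambda$ count the advances of $i$ in the complete $b$-blocks of the window. There are between $\ell/n_b-2$ and $\ell/n_b$ such blocks, so \eqref{ci} gives
\[
K(\ell/T-4\delta)\le\E\Lambda\le2K .
\]
The difference between $\Lambda$ and the sum of the conditional advance probabilities is a martingale, with variance at most $2K$. By Minkowski's inequality, that sum has standard deviation at most $2\delta\cdot2K$. Since $\sqrt K=\delta K$, the standard deviation of $\Lambda$ is at most $6\delta K$. Chebyshev's inequality yields $\Pr(\Lambda<\E\Lambda-K/k)\le36\delta$.

At the start of the first complete block, the number of advances that the counter needs in order to pass from $0$ to $1$ is uniform on $\{1,\dots,K\}$. That passage requires a hit. So if there is no hit in the window, either this number exceeds $\E\Lambda-K/k$, or $\Lambda<\E\Lambda-K/k$. Removing the conditioning and using \eqref{false},
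\begin{equation}\label{tail}
\Pr(i\text{ is not delivered in the window})\le\Big(1-\frac{\ell}{T}+\frac Ck\Big)^++C\delta .
\end{equation}

We return to real time. Call a slot $t$ \emph{good} if the $\lfloor2T\rfloor$ main slots before it exist and lie in one $(b+1)$-block. Any $\ell$ consecutive slots contain at least $(1-1/k)\ell-1$ main slots and at least $\lfloor\ell/k\rfloor$ backup slots, and the two kinds are independent. The first term of \eqref{tail} vanishes for a window of length $\lfloor2T\rfloor$. Hence for good $t$ and every $\ell\ge0$,
\[
\Pr(h_i(t)>\ell)\le\Big(1-\frac{(1-1/k)\ell-1}{T}+\frac Ck\Big)^++C\delta\Big(1-\frac1T\Big)^{\lfloor\ell/k\rfloor}.
\]
Summing over $\ell$ gives $\E h_i(t)\le(1+C/k)T/2+C\delta kT\le(1+C/k)T/2$. For every $t$, the backup slots alone give $\E h_i(t)\le kT$.

It remains to bound the frequency of slots that are not good. If $n_{b+1}\ge T/\delta$, it is at most $C\delta$. Otherwise $\delta/u_i<n_{b+1}<KL/(\delta u_i)$. Then an integer congruent to $s$ modulo $M$ lies in an interval of length $10\log_2(1/\delta)$ that does not depend on $s$. This has probability at most $(1+10\log_2(1/\delta))/M\le C\delta$. Averaged over $s$, the slots that are not good thus add at most $C\delta\cdot kT=CT/k$ to the average AoI. This proves the theorem.
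\end{IEEEproof}

\begin{remark}
The leading term of \eqref{tail} is the tail of the uniform distribution on $[0,T_i]$. This is the fluid equilibrium found in \cite{jiang20} at the optimal thresholds. Here it is obtained for each individual agent, without classes and without a stability analysis of a limiting equation.
\end{remark}

\section{Application 1: A Halving Criterion for Tightness}\label{sec_iff}
\subsection{System Model}
Let $\rho=\max\{r:r\one\in\cC\}$ be the max--min rate. Giving every agent this rate shows that $\LB(w)\le N/(2\rho)$ for $w\in[0,1]^N$. In this unit, define the \emph{optimality gap} and the \emph{halving defect} by
\begin{equation}\label{defs}
\gamma=\frac{2\rho}{N}\sup_{w\in[0,1]^N}\big[\Delta^*(w)-\LB(w)\big],\qquad
\theta=\frac{2\rho}{N}\sup_{w\in[0,1]^N}\big[4\,\E\LB(w\one_{A_2})-\LB(w)\big].
\end{equation}
Both lie in $[0,1]$. The first concerns all scheduling policies, while the second depends only on the rate region. Put
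\[
f(z)=\frac{2\rho}{N}\LB(z^2)=\min_{\lambda\in\cC}\frac1N\sum_i\frac{\rho z_i^2}{\lambda_i}.
\]
Then $f$ is convex, and $\sqrt f$ is a seminorm bounded by $\|\cdot\|_\infty$. In particular,
\begin{equation}\label{lip}
|f(z)-f(z')|\le2\|z-z'\|_\infty\qquad\text{for }z,z'\in[0,1]^N .
\end{equation}

\begin{remark}\label{rem_bal}
Call a sequence of networks \emph{balanced} if $f(\one)$ is bounded away from zero. This holds if the symmetries of $\cC$ act transitively on the agents. It also holds if the total rate is bounded and each agent alone can obtain a rate bounded away from zero, which includes the regime of \cite{jiang20}. For a balanced sequence, $\gamma\to0$ is equivalent to $\Delta^*(w)/\LB(w)\to1$ uniformly on $[a,1]^N$ for every $a>0$. One direction follows from $\LB(w)\ge a\LB(\one)$. For the other, raise each weight to at least $a$ and use \eqref{lip}.
\end{remark}

\subsection{Tightness Results}
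\begin{theorem}\label{thm_iff}
Every network satisfies $\gamma\le C\theta^{1/49}$, with $C$ absolute. Every $p_0$-erasure network satisfies
\[
\theta\le C(p_0)\,\big(\log(2/\gamma)\big)^{-1/5}.
\]
Thus, along any sequence of $p_0$-erasure networks with $p_0$ fixed, $\gamma\to0$ if and only if $\theta\to0$.
\end{theorem}

The answer to Q2 is that the channel supplies the randomness. A nearly periodic policy must give each agent as many attempts as its erasures demand. The rate region must therefore absorb independent perturbations of the demands. The following lemma makes this precise. In the lemma and in the converse, $c_0\in(0,1]$ and $C$ depend only on $p_0$.

\begin{lemma}\label{lem_noise}
In a $p_0$-erasure network, let $z\in(0,1]^N$ and let $\lambda$ attain $f(z)$. For an integer $W\ge1$, put
\[
\tau_i=\rho/\lambda_i,\qquad\nu_i=z_i^2\tau_i/N,\qquad\kappa_i=W\lambda_i .
\]
Then $\sum_i\nu_i\tau_i\le1$. Suppose that $0\le s_i\le c_0z_i\kappa_i^{-1/2}$ when $\kappa_i\ge1$, and that $s_i=0$ otherwise. For independent fair signs $\zeta_i$,
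\begin{equation}\label{noise}
\E f(z+s\zeta)-f(z)\le C\sum_i\nu_i\min(1,\kappa_i^{-3/2})+C\sqrt\gamma .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $T_i=1/\lambda_i$. First-order optimality of $\lambda$ gives
\begin{equation}\label{kkt}
\sum_i\nu_iT_i\lambda_i'\le\sum_i\nu_i=f(z)\le1\qquad\text{for all }\lambda'\in\cC .
\end{equation}
Taking $\lambda'=\rho\one$ proves the first claim.

\emph{Step 1: a good policy is nearly periodic.} Choose a policy and a long horizon $t$ for which the average cost with weights $z^2$, multiplied by $2\rho/N$, is at most $f(z)+\gamma+o(1)$. Here $o(1)$ can be made arbitrarily small while the network and $W$ stay fixed. With the intervals of Lemma~\ref{lem_basic}, put
\[
r_i=\frac{T_i\E I_i}{t},\qquad
e_i=\frac{\E\sum_j(X_{ij}-T_i)^2}{T_it}=\frac{\E\sum_jX_{ij}^2}{T_it}-2+r_i .
\]
The normalized cost is at least $\sum_i\nu_i(e_i+2-r_i)$, and \eqref{kkt} gives $\sum_i\nu_ir_i\le f(z)+o(1)$. Hence $\sum_i\nu_ie_i\le\gamma+o(1)$. Put $\eta_i=e_i+\sqrt{r_ie_i}$. By Cauchy--Schwarz,
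\begin{equation}\label{eta}
|r_i-1|\le\frac1t\E\sum_j|X_{ij}-T_i|\le\sqrt{r_ie_i},\qquad\sum_i\nu_i\eta_i\le2\sqrt\gamma+o(1).
\end{equation}

\emph{Step 2: a random window.} Choose a window of $W$ consecutive slots uniformly inside the horizon, independently of the process. Let $U_i$ and $Y_i$ count the attempts and the deliveries of $i$ in it. At most $Y_i+1$ intervals meet the window, and at least $Y_i-1$ lie inside it. Therefore
\[
|Y_i-\kappa_i|\le1+\varepsilon_i,\qquad\text{where }\ \varepsilon_i=\sum_{j\text{ meeting the window}}|X_{ij}-T_i|/T_i .
\]
An interval of length $X$ meets the window with probability at most $2(W+T_i+|X-T_i|)/t$. So for $\kappa_i\ge1$,
\[
\E\varepsilon_i\le2(\kappa_i+1)\sqrt{r_ie_i}+2e_i\le4\kappa_i\eta_i .
\]
Put $y_i=p_iU_i/\kappa_i$. On every sample path $\lambda y\in\cC$, because this vector averages the rate vectors of the sets activated in the window. Also $\E y_i=\E Y_i/\kappa_i=r_i+o(1)$.

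\emph{Step 3: comparison with independent noise.} From the start of the window, generate the outcomes of the successive attempts of $i$ from its own infinite sequence of Bernoulli$(p_i)$ coins. Let $S_i(n)$ be the centered sum of the first $n$ coins, so that $Y_i=p_iU_i+S_i(U_i)$. For $\kappa_i\ge1$, put $b_i=\lceil\kappa_i/p_i\rceil$ and $\xi_i=1-S_i(b_i)/\kappa_i$. Otherwise put $\xi_i=1$. The $\xi_i$ are independent, have mean one, and satisfy $|\xi_i|\le C$. Their law depends on neither the policy nor the horizon.

Since $\lambda(1+y)/2\in\cC$,
\begin{equation}\label{feas}
f\Big(z\,\frac{1+\xi}{2}\Big)\le\sum_i\nu_i\frac{(1+\xi_i)^2}{2(1+y_i)}
=\sum_i\nu_i\Big(\frac12+\xi_i-\frac{y_i}{2}+\psi_i\Big),\qquad\psi_i=\frac{(\xi_i-y_i)^2}{2(1+y_i)} .
\end{equation}
We have $\psi_i\le C\min(|\xi_i-y_i|^2,|\xi_i-y_i|)$. For $\kappa_i<1$, this gives $\E\psi_i\le C(1+\E y_i)\le C(1+\eta_i)$. For $\kappa_i\ge1$,
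\[
|\xi_i-y_i|\le\frac{1+|S_i(U_i)-S_i(b_i)|}{\kappa_i}+\frac{\varepsilon_i}{\kappa_i}.
\]
The event $\{U_i\ge n\}$ is determined without the $n$-th and later coins of $i$. Orthogonality of martingale increments therefore gives $\E S_i(U_i)^2\le\E Y_i\le\kappa_i+1+\E\varepsilon_i$, and
\[
\E\big(S_i(U_i)-S_i(b_i)\big)^2\le p_i\,\E|U_i-b_i|\le2+\E\varepsilon_i+\E|S_i(U_i)|\le C(\sqrt{\kappa_i}+\kappa_i\eta_i).
\]
For $x,x'\ge0$ we have $\min((x+x')^2,x+x')\le4x^2+2x'$. It follows that $\E\psi_i\le C(\kappa_i^{-3/2}+\eta_i)$. Take expectations in \eqref{feas}, use \eqref{eta}, and let the $o(1)$ terms vanish. We obtain that $\E f(z(1+\xi)/2)-f(z)$ is at most the right-hand side of \eqref{noise}.

\emph{Step 4: passing to signs.} Write $z(1+\xi)/2=z+X$. For $\kappa_i\ge1$, the sum $S_i(b_i)$ has variance $v\ge p_0\kappa_i$ and fourth moment at most $3v^2+v\le Cv^2$. H\"older's inequality then gives $\E|X_i|\ge2c_0z_i\kappa_i^{-1/2}$ for a suitable $c_0$.

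Let $\zeta_i=1$ on the upper half of the distribution of $X_i$ and $\zeta_i=-1$ on the lower half, breaking ties with independent coins. Then $\E[X_i\mid\zeta]=s_i'\zeta_i$, where
\[
s_i'=\E|X_i-\mathrm{median}(X_i)|\ge\tfrac12\E|X_i|\ge s_i .
\]
Jensen's inequality gives $\E f(z+s'\zeta)\le\E f(z+X)$. Finally, $\E f(z+s\zeta)$ is even and convex in each $s_i$, so it is nondecreasing in $|s_i|$. This proves \eqref{noise}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_iff}]
\emph{Sufficiency.} By definition, $\E f(2z\one_{A_2})\le f(z)+\theta$ for $z\in[0,1]^N$. Halving repeatedly and using homogeneity gives $\E f(Qz\one_{A_Q})\le f(z)+Q^2\theta$ whenever $Q$ is a power of two. By \eqref{main},
\[
\gamma\le C\big(Q^{-1/24}+Q^2\theta\big).
\]
Choosing $Q$ of order $\theta^{-24/49}$ proves the first bound.

\emph{Necessity.} Fix $a\in(0,1)$. For $z\in[a,1]^N$, let $Z\in\{a,1\}^N$ have independent coordinates and mean $z$, and put $g(z)=\E f(Z)$. The function $g$ is affine in each coordinate, and $g\ge f$. Let $\Gamma$ be the maximum of $g-f$ on $[a,1]^N$.

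For $x\in[0,1]^N$, the vector $V=a\one+(1-a)x\one_{A_2}$ has independent coordinates. Hence
\[
\E f(V)\le\E g(V)=g(\E V)\le f(\E V)+\Gamma .
\]
By \eqref{lip}, $\E f(x\one_{A_2})\le f(x/2)+\Gamma+4a$. Multiplying by four,
\begin{equation}\label{thetagamma}
\theta\le4\Gamma+16a .
\end{equation}

We bound $\Gamma$ by a maximum principle. Let $z$ maximize $g(z)-f(z)+\frac aN\sum_iz_i^2$ on $[a,1]^N$. Use the notation of Lemma~\ref{lem_noise} at this $z$, and put $d_i=\min(z_i-a,1-z_i)$. Evaluating $f(Z)$ at the rates $\lambda$, and noting that $\Var Z_i\le d_i$, we get
\begin{equation}\label{Gamma}
\Gamma\le a+g(z)-f(z)\le a+\frac1N\sum_i\tau_id_i .
\end{equation}

Take $s_i=c_0d_i\kappa_i^{-1/2}$ for $\kappa_i\ge1$, and $s_i=0$ otherwise. Then $z+s\zeta$ stays in the cube, and $\E g(z+s\zeta)=g(z)$. Maximality of $z$ implies
\[
\frac aN\sum_is_i^2\le\E f(z+s\zeta)-f(z).
\]
Apply \eqref{noise} and multiply by $\rho W=\tau_i\kappa_i$. This gives
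\begin{equation}\label{scale}
\frac{ac_0^2}{N}\sum_{i:\,\tau_i\le\rho W}\tau_id_i^2\le C\sum_i\nu_i\tau_i\min(\kappa_i,\kappa_i^{-1/2})+C\rho W\sqrt\gamma .
\end{equation}

For an integer $m\ge1$, average \eqref{scale} over $W=2^j\lceil1/\rho\rceil$ with $m<j\le2m$. These values satisfy $2^m\le\rho W\le2\cdot4^m$. For each $i$ the values of $\kappa_i$ double successively, so the terms $\min(\kappa_i,\kappa_i^{-1/2})$ sum to at most $6$. Moreover $\sum_i\nu_i\tau_i\le1$, which implies $\frac1N\sum_i\tau_i^2\le a^{-2}$. The agents with $\tau_i>2^m$ thus contribute at most $2^{-m}a^{-2}$ to $\frac1N\sum_i\tau_id_i^2$. Altogether,
\[
\frac1N\sum_i\tau_id_i^2\le Ca^{-2}\Big(\frac1m+4^m\sqrt\gamma\Big).
\]
Take $m=\lceil\frac18\log_2(2/\gamma)\rceil$, so that $4^m\sqrt\gamma\le C/m$. Since $\frac1N\sum_i\tau_i\le1/a$, Cauchy--Schwarz together with \eqref{thetagamma} and \eqref{Gamma} gives
\[
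\theta\le20a+Ca^{-3/2}m^{-1/2}.
\]
The choice $a=\frac12m^{-1/5}$ completes the proof.
\end{IEEEproof}

\begin{remark}
For one transmission per slot, $1/\rho=\sum_i1/p_i$, and \eqref{single} gives $\theta=1/N$ for arbitrary $p_i$. For the fixed pairs of Section~\ref{sec_ex}, $\theta$ stays away from zero. So for fixed $p\in(0,1)$, the gap $\gamma$ stays away from zero as well. The noise assumption cannot simply be omitted. With $p=1$ each pair behaves as one agent on a single channel, so $\gamma\to0$ although $\theta$ does not tend to zero.
\end{remark}

\section{Application 2: Structured and Random Networks}\label{sec_app}
\subsection{Few Capacity Constraints}
\begin{coro}\label{cor_d}
If $\cC=\{\lambda\ge0:P\lambda\le\one\}$ for a nonnegative matrix $P$ with $d$ rows, then $\theta\le C\sqrt{d/N}$ and $\gamma\le C(d/N)^{1/98}$, with $C$ absolute.
\end{coro}
\begin{IEEEproof}
For $y$ in the probability simplex of $\mathbb{R}^d$, put $x_i(y)=\sqrt{\rho(P^\top y)_i}$. Lagrange duality gives $\sqrt{f(z)}=N^{-1/2}\max_y\langle z,x(y)\rangle$ for $z\ge0$. Since $\rho P\one\le\one$, we have $\|x(y)\|_2\le1$ and $\|x(y)-x(y')\|_2^2\le\|y-y'\|_1$.

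For $z\in[0,1]^N$, the vectors $zx(y)$ can therefore be covered by $(3/\epsilon^2)^d$ Euclidean balls of radius $\epsilon\le1$. For fair signs $\zeta$, Dudley's entropy bound \cite[Thm.~8.1.3]{vershynin18} yields
\[
\E\max_y|\langle\zeta z,x(y)\rangle|\le C\int_0^1\sqrt{d\log(3/\epsilon^2)}\,\mathrm{d}\epsilon\le C\sqrt d .
\]
Write $2\one_{A_2}=\one+\zeta$. The bound above shows that $\E\big(\sqrt{f(2z\one_{A_2})}-\sqrt{f(z)}\big)^+\le C\sqrt{d/N}$. The two square roots sum to at most $3$, which proves the bound on $\theta$. Theorem~\ref{thm_iff} gives the bound on $\gamma$.
\end{IEEEproof}

For example, let the agents be the links of a bipartite graph, with links that share a node in conflict. There is one constraint per node, so $\gamma\to0$ whenever the average degree tends to infinity.

\subsection{Random Networks}
Consider a random network for each $N$, drawn once and known to the scheduler. Call the model \emph{consistent} if, for $n\le N$, the rate region of any fixed $n$ agents has the law of the rate region of the $n$-agent network. This holds whenever a fixed symmetric reception rule is applied to i.i.d. attributes of the agents, such as positions and powers, and of their pairs, such as shadowing. Silent agents are assumed to have no effect. No continuity of the rule is required.

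Write $\Delta_N^*$ and $\Delta_{\mathsf{LB},N}$ for the unit-weight costs, assumed measurable, and put $\ell_N=\E\Delta_{\mathsf{LB},N}/N^2$. Note that $2\ell_1$ is the mean delivery time of an agent served alone.

\begin{theorem}\label{thm_rand}
In every consistent model with $\ell_1<\infty$:
\begin{enumerate}
\item $\ell_N$ is nonincreasing, and $\E[\Delta_N^*-\Delta_{\mathsf{LB},N}]=o(N^2)$;
\item if $\ell_{2N}/\ell_N\to1$, then $\E\Delta_N^*/\E\Delta_{\mathsf{LB},N}\to1$;
\item if the total rate $\sum_i\lambda_i$ is bounded on $\cC$ by a constant, then $\Delta_N^*/\Delta_{\mathsf{LB},N}\to1$ in mean.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $A$ is a uniform $n$-subset, the vector $(N/n)\one_A$ has mean $\one$. Lemma~\ref{lem_basic}(b) and consistency give $\ell_N\le\ell_n$.

Fix $Q$. The Chernoff bound gives $\Pr(|A_Q|<N/(2Q))\le e^{-N/(8Q)}$. By \eqref{main},
\[
\E\Delta_N^*\le\big(1+CQ^{-1/24}\big)\,Q^2\Big(\ell_{\lceil N/(2Q)\rceil}\,\E|A_Q|^2+\ell_1N^2e^{-N/(8Q)}\Big).
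\]
Under the hypothesis of part 2, monotonicity gives $\ell_{\lceil N/(2Q)\rceil}/\ell_N\to1$ and $\ell_N=N^{-o(1)}$. Also $Q^2\E|A_Q|^2/N^2\to1$. Letting $N\to\infty$ and then $Q\to\infty$ proves part 2.

If $\lim\ell_N>0$, part 2 applies and gives part 1. If the limit is zero, part 1 follows from Lemma~\ref{lem_basic}(a). Finally, a total rate of at most $R_0$ forces $\Delta_{\mathsf{LB},N}\ge N^2/(2R_0)$, so part 3 follows from part 1.
\end{IEEEproof}

\begin{remark}
Part 2 allows unboundedly many simultaneous transmissions. Let each pair of agents conflict independently with probability $1/2$, and let each transmission succeed with a fixed probability $p$. Let $\alpha$ and $\chi$ be the independence and chromatic numbers of the conflict graph. Then $N^2/(2p\alpha)\le\Delta_{\mathsf{LB},N}\le N\chi/(2p)$. It is known that $\alpha\sim2\log_2N$ in probability and that $\E\chi\sim N/(2\log_2N)$ \cite{bollobas88,as16}. Hence the expected optimal AoI per agent is $(1+o(1))N/(4p\log_2N)$.
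\end{remark}

\section{Conclusions and Outlook}\label{sec_end}
For slotted networks with channels i.i.d. across slots, we have bounded the optimal AoI by the rescaled lower bound of a sparse random subnetwork. The scheduler keeps its eligible set exactly random while advancing each counter at an almost constant speed. Under independent erasures with probabilities bounded away from $0$ and $1$, the resulting halving test is both necessary and sufficient for the gap $\gamma$ in \eqref{defs} to vanish. The tightness found in \cite{jiang20} thus extends to rate regions with few constraints, and to consistent random models with bounded total rate and finite mean delivery time.

Several questions remain. The converse concerns tightness uniformly over the weights, and it does not decide tightness for one prescribed weight vector. The exponents have not been optimized, and the bounds are informative only for very large networks. The conditional probabilities in Lemma~\ref{lem_rot} may take exponential time to compute, so an efficient or decentralized scheduler with the same guarantee would be valuable. Channels with memory are not covered.

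\begin{thebibliography}{99}

\bibitem{kaul12}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?,'' in {\em Proc. IEEE INFOCOM}, pp.~2731--2735, 2012.

\bibitem{kadota18}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' {\em IEEE/ACM Trans. Netw.}, vol.~26, pp.~2637--2650, 2018.

\bibitem{talak18}
R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing information freshness in wireless networks under general interference constraints,'' in {\em Proc. ACM MobiHoc}, pp.~61--70, 2018.

\bibitem{talak18b}
R.~Talak, I.~Kadota, S.~Karaman, and E.~Modiano, ``Scheduling policies for age minimization in wireless networks with unknown channel state,'' arXiv:1805.06752, 2018.

\bibitem{raja26}
A.~R. Rajagopalan, J.~Ni, and V.~Tripathi, ``Optimizing information freshness for wireless local area networks with multiple APs,'' arXiv:2604.23796, 2026.

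\bibitem{maatouk20}
A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides, ``On the optimality of the Whittle's index policy for minimizing the age of information,'' arXiv:2001.03096, 2020.

\bibitem{kriouile21}
S.~Kriouile, M.~Assaad, and A.~Maatouk, ``On the global optimality of Whittle's index policy for minimizing the age of information,'' arXiv:2102.02528, 2021.

\bibitem{zou21}
Y.~Zou, K.~T. Kim, X.~Lin, and M.~Chiang, ``Minimizing age-of-information in heterogeneous multi-channel systems: A new partial-index approach,'' in {\em Proc. ACM MobiHoc}, 2021.

\bibitem{jiang20}
Z.~Jiang, ``Analyzing age of information in multiaccess networks by fluid limits,'' arXiv:2012.13663, 2020.

\bibitem{kelly79}
F.~P. Kelly, {\em Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{ps89}
N.~Pippenger and J.~Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' {\em J. Combin. Theory Ser. A}, vol.~51, pp.~24--42, 1989.

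\bibitem{ccpv11}
G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak, ``Maximizing a monotone submodular function subject to a matroid constraint,'' {\em SIAM J. Comput.}, vol.~40, pp.~1740--1766, 2011.

\bibitem{guo22}
D.~Guo, K.~Nakhleh, I.-H. Hou, S.~Kompella, and C.~Kam, ``A theory of second-order wireless network optimization and its application on AoI,'' in {\em Proc. IEEE INFOCOM}, 2022.

\bibitem{odonnell14}
R.~O'Donnell, {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{vershynin18}
R.~Vershynin, {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{bollobas88}
B.~Bollob\'as, ``The chromatic number of random graphs,'' {\em Combinatorica}, vol.~8, pp.~49--55, 1988.

\bibitem{as16}
N.~Alon and J.~H. Spencer, {\em The Probabilistic Method}, 4th ed. Wiley, 2016.

\end{thebibliography}
\end{document}
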